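# The Spectrum of Optimal Regret Rates in Reinforcement Learning with Vectorial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent spends $T$ steps in a communicating Markov Decision Process, collects a vector of outcomes at each step, and is judged by a concave function of their average. We determine which regret rates can be optimal for such an instance. When the objective is a minimum of finitely many smooth concave functions, the exponents of the optimal expected cumulative regret form exactly the set
$$[0,\tfrac18]\cup\{\tfrac14,\tfrac12\}.$$
Both gaps are empty, and every other value is attained by a bandit with at most nine arms. For polyhedral objectives we define the *depth* $d$ of an instance, which is computable by linear programming. We give an efficient learning algorithm, CASCADE, with pseudo-regret $\tilde O(T^{2^{-d}})$ on every instance, without any non-degeneracy assumption. This is the optimal high-probability rate at every depth, and the optimal expected rate whenever the exponent exceeds $1/8$. The lower bounds hold even for agents who know the model.

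## 1 Introduction

In the Complex-Objective Online MDP (CO-OMDP) problem of Cheung [1], an agent follows one trajectory in an unknown Markov Decision Process (MDP) and maximizes a concave function $g$ of her average outcome $\bar V_{1:T}$. Max-min fairness, performance targets and state space exploration all take this form. Her regret is measured against a fluid relaxation, in which random outcomes are replaced by their means.

Cheung stresses that maximizing $\mathbb E[g(\bar V_{1:T})]$ is harder than maximizing $g(\mathbb E[\bar V_{1:T}])$, because the outcomes must be balanced on the trajectory that actually occurs. We ask how much harder it is on a given instance, and whether an agent can reach the best rate without knowing the model. Work on resource allocation suggests two possible answers for the cumulative regret: at most polylogarithmic when the relaxation is non-degenerate, and of order $\sqrt T$ otherwise.

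The full answer is different. An agent can repair the noise in her outcomes, but the repairs are themselves noisy, and this creates a hierarchy of rates $T^{1/2},T^{1/4},T^{1/8},\dots$. We show that this hierarchy describes the optimal high-probability regret of every polyhedral instance, and that one learning algorithm attains it. In expectation, only its first two levels are rigid. From the third level on, the agent can profit by gambling that an error will return to zero by itself, and the optimal exponent takes every value in $[0,1/8]$.

**Related Literature.** We quote cumulative rates throughout. Building on [3, 4], Cheung obtains regret $\tilde O(\sqrt T)$ for smooth objectives [1, 2] and $\tilde O(T^{2/3})$ for Lipschitz ones [2], without knowledge of the horizon. Yu, Bae and Lee [5] give an efficient $\tilde O(\sqrt T)$ algorithm for weakly communicating constrained MDPs. Mutti et al. [6] study the gap between the two criteria above in episodic problems. These are worst-case bounds. Claim 3.4 shows that an algorithm with a worst-case $\tilde O(\sqrt T)$ guarantee cannot attain our rates.

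Logarithmic regret for bandits with knapsacks is known under non-degeneracy or related conditions [7, 8, 9]. With a known model, bounded loss against the fluid relaxation holds under non-degeneracy [10], while degeneracy can cost $\sqrt T$ [11]. Chen [12] studies degeneracy in allocation problems with a Markov state. Mannor and Perchet [13] contrast the same two speeds in approachability. To our knowledge, the intermediate optimal rates and the gaps between them are new, even for bandits.

The closest structural work is by Ajdarów [14], who shows that the survival time of a known, strongly connected MDP with integer counters has an integer polynomial degree or is superpolynomial. That work also uses the subspace of noise that a controller can undo. Its constraint applies at every step, whereas our objective is evaluated only at time $T$. Our definition of depth resembles facial reduction, where the exponent $2^{-d}$ appears in Sturm's error bound [15]. The continuum of rates uses homogeneous solutions of a Bellman equation, whose general theory is due to Armstrong, Sirakov and Smart [16]; see also [17] on random walks with a choice of step law. Identifying the support of a linear program before exploiting it is an idea used in [8].

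## 2 Problem Definition

**Dynamics.** An instance $\mathcal M$ has a finite state space $\mathcal S$, a starting state $s_1$, and a finite set $\mathcal E$ of state-action pairs. At time $t$ the agent plays a pair $e_t=(s_t,a_t)$, chosen using her past observations and private randomness. She then observes an outcome $V_t\in[0,1]^K$ and the next state $s_{t+1}$. Their joint law depends only on $e_t$ and is otherwise arbitrary. We write $v(e)$ for the mean outcome and $p(\cdot|e)$ for the transition law.

We realize this process by drawing in advance an independent i.i.d. *stack* of samples for each pair. In examples we use outcomes in $[-1,1]^K$, which is only an affine change.

**Objective.** Let $Z_T=\sum_{t\le T}V_t$ and $\bar V_{1:T}=Z_T/T$. The agent maximizes $g(\bar V_{1:T})$. We call $g$ *piecewise smooth* if it is the minimum of finitely many concave functions with Lipschitz gradients. We call it *polyhedral* if these functions are affine. The objectives of [1] are piecewise smooth with one piece. Max-min fairness, $\ell_1$ distances and linear penalties for violated constraints are polyhedral.

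A learner knows $\mathcal S,\mathcal E,g$ and, unlike in [1], the horizon $T$. Our lower bounds also apply when $T$ is unknown.

**Reachability of $\mathcal M$.** All instances are *communicating*: every state can be reached from every other under some policy. Uniformly random actions then induce an irreducible chain.

**Offline Benchmark and Regret.** Let $\delta_s$ denote a standard basis vector, and put $\phi_e=p(\cdot|e)-\delta_s$ for $e=(s,a)$. The benchmark of [1] is
$$\mathrm{opt}=\max\Big\{g\Big(\sum_e x_ev(e)\Big):\ x\ge0,\ \sum_e x_e=1,\ \sum_e x_e\phi_e=0\Big\},$$
and $\mathrm{Reg}(T)=\mathrm{opt}-g(\bar V_{1:T})$. The optimal expected cumulative regret and its exponent are
$$R^*(T)=T\inf_\pi\mathbb E_\pi[\mathrm{Reg}(T)],\qquad \beta(\mathcal M)=\limsup_{T\to\infty}\frac{\log\max\{1,R^*(T)\}}{\log T}.$$
The infimum includes policies that know $\mathcal M$.

**Pseudo-Regret.** Let $g$ be polyhedral. Replace $V_t$ by the vector of values of the affine pieces at $V_t$, and rescale. We may then assume $g(w)=\min_kw_k$. With slack variables $x_k$, the benchmark and its dual are
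$$\max\rho\quad\text{s.t.}\quad \sum_ex_ev_k(e)-x_k=\rho\ \ \forall k,\quad \sum_ex_e\phi_e=0,\quad\sum_ex_e=1,\quad x\ge0,\tag{1}$$
$$\min\rho\quad\text{s.t.}\quad \Delta_e:=\rho-\theta^\top v(e)-h^\top\phi_e\ge0\ \ \forall e,\quad \Delta_k:=\theta_k\ge0\ \ \forall k,\quad\sum_k\theta_k=1.\tag{2}$$
A *column* $i$ is either a pair $e$ or a slack index $k$. Let $B_0$ be the set of columns that are positive in some optimal solution of (1). By strict complementarity [18], (2) has an optimal solution with $\Delta_i=0$ exactly when $i\in B_0$. Fix one.

Let $N_e$ be the number of plays of $e$, and let $N_k=Z_{T,k}-\min_{k'}Z_{T,k'}$. The *pseudo-regret* is
$$G_T=\sum_i\Delta_iN_i\ \ge 0 .$$
For $K=1$ this is the usual sum of gaps. Substitution gives $T\,\mathrm{Reg}(T)-G_T=\sum_t[\theta^\top(v(e_t)-V_t)+h^\top\phi_{e_t}]$, whose mean is $\mathbb E[h(s_{T+1})]-h(s_1)$. Hence
$$T\,\mathbb E[\mathrm{Reg}(T)]=\mathbb E[G_T]+O(1).\tag{3}$$

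**Conventions.** The instance is fixed, and $T$ is sufficiently large depending on it. Positive constants $c,C$ may depend on the instance, but not on $T$ or the policy, and may change between occurrences. The notation $\tilde O$ hides such constants and powers of $\log T$. Unmarked norms are Euclidean.

## 3 Challenges of Fast Rates, and Algorithm CASCADE

We first describe informally the two effects behind our results. We then define the depth, present the algorithm and state the theorems.

**Challenges.** The *chain instance* of length $d$ has one state, outcomes in $\mathbb R^d$, and $g(w)=-\|w\|_1$. Let $\varepsilon$ denote a fresh uniform sign. One arm returns $\varepsilon\delta_1$. For each $1\le l<d$, two further arms return $\pm\delta_l+\varepsilon\delta_{l+1}$.

About $T$ pulls of the first arm leave an error of order $\sqrt T$ in coordinate 1. Removing it takes $\sqrt T$ pulls, which leave an error $T^{1/4}$ in coordinate 2. Continuing in this way, the agent ends with an error $T^{2^{-d}}$.

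In expectation she can do better when $d=3$. Once coordinate 1 is repaired, she alternates the two arms with $l=1$, so that coordinate 2 performs a random walk started at about $T^{1/4}$. The walk reaches zero within order $T$ steps, except with probability about $T^{-1/4}$. In that event the error has grown to $\sqrt T$, and repairing it costs $T^{1/4}$. The expected cost of this gamble is bounded. A classification must therefore account for both noisy repairs and gambling.

**The Depth of an Instance.** Let $g(w)=\min_kw_k$, and let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with coordinate sum zero. Attach a random vector to each column:
$$Y_e=(\Pi V,\ \delta_{s'}-\delta_s)\quad\text{for }e=(s,a),\qquad Y_k=(-\Pi\delta_k,\ 0).$$
Here $(V,s')$ is the result of playing $e$. Put $y_i=\mathbb E[Y_i]$, and write $Y(t)$ for the vector observed at time $t$. Every trajectory satisfies
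$$\sum_{t\le T}Y(t)+\sum_kN_ky_k=(0,\ \delta_{s_{T+1}}-\delta_{s_1}).\tag{4}$$

Call a set $B$ of columns *balanced* if $\sum_{i\in B}x_iy_i=0$ for some strictly positive weights $x_i$. The empty set is balanced, as is any union of balanced sets. So every set $H$ has a largest balanced subset $\mathrm{bal}(H)$. By (1), $B_0$ is balanced. Set $H_0=B_0$, and define
$$L_j=\mathrm{span}\{y_i:i\in B_j\},\qquad H_{j+1}=\{i\in B_j:\ Y_i\in L_j\text{ a.s.}\},\qquad B_{j+1}=\mathrm{bal}(H_{j+1}).\tag{5}$$
Thus the columns of $B_j$ can cancel any error in $L_j$, and the columns of $B_{j+1}$ create only such errors.

The **depth** $d$ is the least $j$ with $B_j=\emptyset$. If the sets instead stabilize at a nonempty set $B_\infty$, we put $d=\infty$ and $2^{-d}=0$. Computing $d$ takes polynomially many linear programs and rank tests. The chain of length $d$ has depth $d$, because $B_0$ consists of all its arms and each step of (5) removes the last remaining level.

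We need two properties of a nonempty balanced set $B\subseteq B_0$.

- It contains a pair. Indeed, $\theta\ne0$, so $B_0$ omits a slack column, and the remaining slack vectors are linearly independent.
- Draw an arc $s\to s'$ whenever $p(s'|e)>0$ for some $e=(s,a)\in B$. The balancing weights give a positive circulation on these arcs. The states with a pair in $B$ therefore split into strongly connected *blocks*, each closed under the pairs of $B$.

**CASCADE** runs in stages. Each stage maintains a *residual* $z$, to which every observed $Y(t)$ is added. A stage consists of batches of geometrically decreasing size, each of which tries to cancel $z$. Large batches use only the smallest nonempty set $B_j$, and smaller batches are allowed noisier columns.

Rough estimates of the means suffice. An estimation error in a batch on $B_j$ leaves a residual in $L_j$, which later batches can cancel, as in iterative refinement for linear systems.

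A batch with positive integer quotas $(q_i)_{i\in B}$ is executed as follows.

> **RUN$(B,q)$.** Add $q_ky_k$ to $z$ for each slack column $k\in B$; this takes no time. Then treat the blocks of $B$ in turn. Play uniformly random actions until the block is reached; we call this a *trip*. Inside the block, play the pair $e\in B$ at the current state with the least $\nu_e/q_e$, where $\nu_e$ counts its plays since the trip ended. Stop on reaching a state at which every pair of $B$ has met its quota.

---

**Algorithm 1** CASCADE

1. Set $\lambda=\lceil\log T\rceil$ and $\Lambda=\lceil\log\log T\rceil$. Play uniformly random actions for $\lambda^6$ steps. Form the empirical means $\hat y_i$. Estimate the sets $B_j$, their blocks and $d$ as in Lemma 4.2.
2. Set $r_j=\lambda^6T^{2^{j-d}}$ for $0\le j\le d$. If $d=\infty$, set only $r_0=\lambda^6$.
3. While the number $n$ of remaining steps is at least $2\lambda r_0$, start a stage. Set $z=0$, and let $m$ be the largest power of two with $m\le n/\lambda$. While $m\ge r_0$:
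   - Take $B=B_j$, where $r_j\le m<r_{j+1}$. If $d=\infty$, take $B=B_\infty$.
   - Minimize $\|z+\sum_{i\in B}q_i\hat y_i\|$ over $q\in[m,\Lambda m]^B$, and round the minimizer up.
   - Execute RUN$(B,q)$, and halve $m$.
4. Play arbitrarily until time $T$.

---

The algorithm always stops at time $T$. If wrong estimates make an instruction impossible, or give a set $B$ with no pair, it goes to step 4. Its running time is polynomial in $|\mathcal E|$, $T$ and the number of affine pieces.

**Main Results.** Our first theorem lists all possible optimal exponents.

**Theorem 3.1.** *Every communicating instance with a piecewise smooth objective satisfies exactly one of the following:*

1. $cT^{1/2}\le R^*(T)\le\tilde O(T^{1/2})$;
2. $cT^{1/4}\le R^*(T)\le\tilde O(T^{1/4})$;
3. $R^*(T)\le\tilde O(T^{1/8})$.

*The set of exponents $\beta(\mathcal M)$ of these instances is exactly $[0,\frac18]\cup\{\frac14,\frac12\}$. Each value is attained by a polyhedral instance with one state.*

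For polyhedral objectives, the depth tells us which case holds.

**Theorem 3.2.** *Consider a communicating polyhedral instance of depth $d$.*

*(a) With probability at least $1-e^{-c\log^2T}$, CASCADE has $G_T\le C\,T^{2^{-d}}\log^8T$. Its expected cumulative regret satisfies the same bound.*

*(b) If $d<\infty$, every policy has $\Pr[G_T\ge c\,T^{2^{-d}}]\ge T^{-C}$.*

*(c) If $d\le2$, then $R^*(T)\ge c\,T^{2^{-d}}$.*

Parts (a) and (b) show that $2^{-d}$ is the best exponent among guarantees that hold at every polynomially small failure probability. Parts (a) and (c) show that whenever any policy has expected cumulative regret $o(\sqrt T)$, CASCADE achieves $\tilde O(T^{1/4})$. Likewise, whenever $o(T^{1/4})$ is possible, it achieves $\tilde O(T^{1/8})$.

The continuum comes from an explicit family.

**Theorem 3.3.** *For each $\varphi\in[\pi/3,\pi/2)$ there is a nine-armed bandit $\mathcal M_\varphi$, with outcomes in $\mathbb R^4$ and $g(w)=-\|w\|_1$, such that*
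$$c\,T^\beta\log^{-3/2}T\le R^*(T)\le C\,T^\beta\log^{1/2}T,\qquad \beta=\frac{\pi}{8\varphi}-\frac14 .$$
*One policy, which does not know $\varphi$, attains all these upper bounds.*

For $\varphi=\arctan2$, all outcomes and probabilities are dyadic rationals and $\beta\approx0.1047$. This exponent is transcendental by the Gelfond–Schneider theorem, since $e^{2\mathrm i\varphi}=(-3+4\mathrm i)/5$ is algebraic and is not a root of unity.

**Instance-Wise versus Worst-Case Rates.** Our constants and the required size of $T$ depend on the instance. Fast instance-wise rates necessarily have a worst-case price.

**Claim 3.4.** *There is a two-armed polyhedral instance of infinite depth with the following property. If a learner has expected cumulative regret at most $T^a$ on it, where $0\le a<1/2$, then it has expected cumulative regret at least $cT^{1-a}$ on another two-armed instance with the same objective. The second instance may depend on $T$.*

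The Claim is proved in Appendix A. Two questions remain open for $3\le d<\infty$. We have no general formula for $\beta(\mathcal M)$ within $[0,2^{-d}]$, and we do not know whether one learner attains it on all such instances.

## 4 Analysis of CASCADE, and Lower Bounds

### 4.1 Proof of Theorem 3.2(a)

Let $\mathcal G$ be the event on which the following hold.

- After step 1, all entries of the empirical versions of $v(e)$, $p(\cdot|e)$, $y_e$ and $\mathbb E[Y_eY_e^\top]$ are accurate to within $\lambda^{-2}$.
- For each pair $e$ and each $l$, the sum of any $l$ consecutive samples of $Y_e$ among the first $T$ in its stack is within $\lambda\sqrt l$ of $ly_e$.
- Every trip lasts at most $\lambda^2$ steps.

**Lemma 4.1.** $\Pr[\mathcal G]\ge1-e^{-c\lambda^2}$.

*Proof.* Under uniformly random actions, the time to play a given pair has a geometric tail, uniformly in the starting state. So each trip exceeds $\lambda^2$ steps with conditional probability at most $e^{-c\lambda^2}$. For the same reason, step 1 samples each pair at least $c\lambda^6$ times, except with probability $e^{-c\lambda^6}$. Hoeffding's inequality bounds each remaining failure probability by $Ce^{-c\lambda^2}$, for a fixed sample size or window. A union bound over $O(T^2)$ events finishes the proof. ∎

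**Lemma 4.2.** *On $\mathcal G$, the sets $B_j$ and their blocks can be recovered exactly from the estimates, in polynomial time.*

*Proof.* Consider a fixed nonempty polyhedron $P=\{x:Mx\le b\}$, and a matrix $\hat M$ whose entries are within $\lambda^{-2}$ of those of $M$. Put
$$\hat P=\{x:\ \hat Mx\le b+\Lambda\lambda^{-2}\mathbf 1,\ \|x\|_1\le\Lambda\}.$$
For large $T$, a coordinate is positive somewhere on $P$ if and only if its maximum over $\hat P$ is at least $1/\Lambda$. In one direction, every fixed point of $P$ eventually lies in $\hat P$. In the other, Hoffman's bound [19] states that $\mathrm{dist}(x,P)\le C\|(Mx-b)_+\|$. So every point of $\hat P$ is within $C\Lambda\lambda^{-2}<1/\Lambda$ of $P$.

Applied to the constraints of (1) and (2) with a common variable $\rho$, this test finds $B_0$. Applied to $\{x\ge0:\sum_{i\in H}x_iy_i=0\}$, it finds $\mathrm{bal}(H)$.

Next, $Y_i\in L_j$ almost surely if and only if appending $\mathbb E[Y_iY_i^\top]$ to the matrix with columns $(y_{i'})_{i'\in B_j}$ preserves its rank. For large $T$, each such rank equals the number of singular values of the estimated matrix that exceed $1/\Lambda$. Induction on $j$ now recovers (5). Finally, the observed transitions are exactly those of positive probability, and they determine the blocks. ∎

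Transitions are random, so RUN may stop with some quotas unmet. The next lemma bounds this effect.

**Lemma 4.3.** *Let $B\subseteq B_0$ be nonempty and balanced, and let $q_i\in[m,\Lambda m]$ be integers. Let $z$ be the residual before RUN$(B,q)$, and put*
$$\kappa=\Big\|z+\sum_{i\in B}q_iy_i\Big\|+\lambda\sqrt m+\lambda^2.$$
*On $\mathcal G$, each unused quota $w_e=q_e-\nu_e$ is at most $\lambda\kappa$, and so is the norm of the new residual.*

*Proof.* The $\mathbb R^{\mathcal S}$ part of $z$ telescopes, so it has norm at most 2. Different blocks involve disjoint state coordinates. Therefore $\|\sum q_e\phi_e\|\le\kappa+2$, where the sum runs over the pairs of one block. The transitions made inside that block also telescope, so $\mathcal G$ gives $\|\sum\nu_e\phi_e\|\le2+C\lambda\sqrt{\Lambda m}$.

Let $w(s)$ be the total unused quota at state $s$. Subtracting the two sums shows that, at each state $s'$ of the block,
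$$\sum_ew_e\,p(s'|e)\le w(s')+C\Lambda\kappa.\tag{6}$$
For pairs $e,e'$ at the same state, the selection rule ensures $(\nu_e-1)/q_e\le\nu_{e'}/q_{e'}$. Hence $w_{e'}\le\Lambda(w_e+1)$. As all $w_e$ are nonnegative, (6) gives
$$w(s)\le C\Lambda\,\big(w(s')+\Lambda\kappa\big)\qquad\text{for every arc }s\to s'.$$
At the state where RUN stops, the unused quota is zero. Strong connectivity then yields $w_e\le C\Lambda^{|\mathcal S|+1}\kappa$ throughout the block.

The new residual equals $z+\sum q_iy_i-\sum w_ey_e$, plus noise of norm at most $C\lambda\sqrt{\Lambda m}$, plus trip outcomes of norm at most $C\lambda^2$. Both claims follow, because every fixed power of $\Lambda$ is $o(\lambda)$. ∎

**Proposition 4.4.** *On $\mathcal G$, every stage finishes by time $T$ with $\|z\|\le r_0$. There are at most $2\lambda^2$ stages.*

*Proof.* A stage has at most $2\lambda$ batches, so it lasts at most $C\Lambda n/\lambda+C\lambda^3\le n$ steps. Its first batch meets the quota of some pair, so it lasts at least $n/(2\lambda)$ steps. This bounds the number of stages.

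We show by induction that $\|z\|\le m$ each time $m$ is set. Initially $z=0$. Consider a batch of size $m$ on $B_j$, with $d<\infty$. The current residual has three sources.

- Earlier batches on $B_{j'}$ with $j'>j$ contribute, apart from trips, vectors in $L_{j'-1}\subseteq L_j$.
- Earlier batches on $B_j$ contribute means in $L_j$, together with noise. Their sizes are distinct powers of two below $r_{j+1}$, so their total noise is at most $C\lambda\sqrt{\Lambda r_{j+1}}$.
- Trips contribute at most $C\lambda^3$.

Since $\sqrt{r_{j+1}}=\lambda^{-3}r_j$ and $m\ge r_j\ge\lambda^6$, we obtain
$$\mathrm{dist}(z,L_j)\le C\Lambda\lambda^{-2}m.\tag{7}$$
If $d=\infty$, only trips move $z$ out of $L_\infty$, so (7) holds with $j=\infty$.

The projection of $z$ onto $L_j$ can be written as $\sum_{i\in B_j}a_iy_i$ with $|a_i|\le C_1m$, for a constant $C_1$. Fix balancing weights $x_i\ge C_1+1$ for $B_j$. For large $T$, the vector $mx-a$ lies in $[m,\Lambda m]^{B_j}$, and it cancels this projection exactly.

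On this box, replacing $y$ by $\hat y$ changes the minimized norm by at most $C\Lambda\lambda^{-2}m$. Rounding changes it by at most $C$. Together with (7), this shows that the chosen quotas have $\kappa\le C\Lambda\lambda^{-2}m$. By Lemma 4.3, the new residual has norm at most $C\Lambda m/\lambda\le m/2$. This completes the induction, and the stage ends with $\|z\|\le m<r_0$. ∎

To finish the proof, let $f\in\mathbb R^K_{\ge0}$ be the sum of all slack quotas. It is supported on $B_0$, so $\theta^\top f=0$. Adding the final residuals of all stages and the outcomes of steps 1 and 4 gives
$$\|\Pi(Z_T-f)\|\le C\lambda^2r_0.$$
Thus $Z_T$ is within $C\lambda^2r_0$ of $f+\mu\mathbf 1$ for some scalar $\mu$, and
$$\sum_k\Delta_kN_k=\theta^\top Z_T-\min_kZ_{T,k}\le C\lambda^2r_0 .$$
Pairs outside $B_0$ are played only during trips and in steps 1 and 4, which take at most $C\lambda r_0$ steps altogether. Hence $G_T\le C\lambda^8T^{2^{-d}}$ on $\mathcal G$. Since $G_T\le CT$ always, Lemma 4.1 and (3) give the bound in expectation. ∎

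### 4.2 Proof of Theorem 3.2(b) and (c)

Each step of (5) has a dual certificate.

**Lemma 4.5.** *For each $j$ there is a vector $\xi_j\perp L_j$ such that $\xi_j^\top y_i>0$ for $i\in H_j\setminus B_j$, and $\mathrm{Var}(\xi_j^\top Y_i)>0$ for $i\in B_j\setminus H_{j+1}$.*

*Proof.* Let $i\in H_j\setminus B_j$. Then $-y_i$ is outside the cone generated by $\{y_{i'}:i'\in H_j\}$, since otherwise $i$ would lie in a balanced subset of $H_j$. Farkas' lemma gives a functional that is nonnegative on this cone and positive at $y_i$. It must vanish on the means of the balanced set $B_j$. Summing over $i$ shows that the first condition defines a nonempty open subset of $L_j^\perp$.

For $i\in B_j\setminus H_{j+1}$, the variable $\xi^\top Y_i$ has mean zero for all $\xi\in L_j^\perp$. It vanishes almost surely only on a proper subspace of $L_j^\perp$. Choose $\xi_j$ in the open set and outside these finitely many subspaces. ∎

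Fix any policy, and define
$$M_j=1+\sum_{i\notin H_j}N_i,\qquad F_j=\sum_{i\in H_j\setminus B_j}N_i,\qquad Q_j=\sum_{i\in B_j\setminus H_{j+1}}N_i.$$
Then $M_0\le C(1+G_T)$, $F_0=0$, and $M_{j+1}=M_j+F_j+Q_j$. Also let
$$X_j=\sum_{t\le T}1_{e_t\in B_j}\,\xi_j^\top Y(t).$$
This is the final value of a martingale with bounded increments. Slack vectors are deterministic, so $B_j\setminus H_{j+1}$ consists of pairs. These are the only pairs that move the martingale, and $\mathbb E[X_j^2]\ge c\,\mathbb E[Q_j]$.

By the strong law, there is a finite random variable $\zeta\ge0$ with the following property. For all $j$, all pairs $e\in H_j\setminus B_j$ and all $l$, the first $l$ samples of $\xi_j^\top Y_e$ sum to at least $cl-\zeta$. The variable $\zeta$ depends only on the stacks of these pairs. Taking the inner product of (4) with $\xi_j$ now gives
$$X_j+cF_j\le C(M_j+\zeta),\qquad |X_0|\le CM_0.\tag{8}$$

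*Proof of (b).* Consider a random walk with bounded steps of mean zero and positive variance. By Donsker's theorem, for all $l\ge l_0$ it stays above $-\sqrt l/2$ for $l$ steps and ends above $\sqrt l$, with probability at least $c$. Impose this event on the increments over each interval $[l,2l]$, for $l=l_0,2l_0,4l_0,\dots$ up to $T$. It follows that, with probability at least $T^{-C}$, the walk is at least $\sqrt l/3-C$ at every time $l\le T$.

Require this of the stack of $\xi_j^\top Y_e$, for every $j<d$ and every $e\in B_j\setminus H_{j+1}$. Require also that $\zeta\le C$. These requirements concern disjoint collections of stacks, so they hold together with probability at least $T^{-C}$.

On this event $X_j\ge\sqrt{Q_j}/3-C$, and (8) gives $\sqrt{Q_j}+F_j\le CM_j$. Therefore $M_{j+1}\le CM_j^2$ for $j<d$. Since $B_d=\emptyset$, we conclude that
$$T\le M_d+F_d\le CM_d\le CM_0^{2^d}.$$
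Hence $G_T\ge cT^{2^{-d}}$. ∎

For bounds in expectation we use two facts. Let $X$ be the final value of a martingale started at zero, with increments $\eta_1,\dots,\eta_T$. The first fact is Burkholder's weak-type inequality [20]:
$$\Pr\Big[\sum_t\eta_t^2\ge\mu^2\Big]\le\frac{3\,\mathbb E|X|}{\mu}\qquad\text{for all }\mu>0.\tag{9}$$
The second concerns a sequence of such martingales with uniformly bounded increments and $T\to\infty$. Write $o_P(a_T)$ for a quantity whose ratio to $a_T$ tends to zero in probability. Then
$$X_+=o_P(\sqrt T)\quad\Longrightarrow\quad\mathbb E[X^2]=o(T).\tag{10}$$
Indeed, Azuma's inequality bounds every moment of $X/\sqrt T$ uniformly. So the hypothesis gives $\mathbb E|X|=2\mathbb E[X_+]=o(\sqrt T)$, and uniform integrability gives the conclusion.

**Lemma 4.6.** *Let $j\in\{1,2\}$. If $\mathbb E[G_T]=o(T^{2^{-j}})$ along a sequence of horizons and policies, then the number of plays outside $B_j$ is $o_P(T)$ along that sequence.*

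*Proof.* We first show that $M_{j-1}=o_P(\sqrt T)$. For $j=1$ this follows from Markov's inequality.

For $j=2$, (8) gives $\mathbb E|X_0|=o(T^{1/4})$. By (9), the squared increments of $X_0$ sum to $o_P(\sqrt T)$. By the strong law, this sum is at least $cQ_0-\zeta'$, where $\zeta'$ is finite and depends only on the stacks. Hence $M_1=M_0+Q_0=o_P(\sqrt T)$.

Now (8) gives $(X_{j-1})_+=o_P(\sqrt T)$, so $\mathbb E[Q_{j-1}]=o(T)$ by (10). Both $X_{j-1}$ and $X_j$ are $o_P(T)$. Using (8) twice more, we obtain in turn that $F_{j-1}$, $M_j$ and $F_j$ are $o_P(T)$. The number of plays outside $B_j$ is at most $M_j+F_j$. ∎

*Proof of (c).* All $T$ plays are outside $B_d=\emptyset$. So Lemma 4.6 rules out $\mathbb E[G_T]=o(T^{2^{-d}})$ along any sequence, and (3) gives the bound. ∎

### 4.3 Proof of Theorem 3.1

Let $g=\min_kg_k$ be piecewise smooth. For an optimal solution $x$ of the benchmark, put $w^x=\sum_ex_ev(e)$, and linearize the pieces that are active there:
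$$g^x(w)=\mathrm{opt}+\min_{k:\,g_k(w^x)=\mathrm{opt}}\nabla g_k(w^x)^\top(w-w^x).$$
Then
$$g^x(w)-C\|w-w^x\|^2\le g(w)\le g^x(w).\tag{11}$$
The upper bound follows from concavity. The lower bound follows from smoothness near $w^x$, and from boundedness elsewhere.

By (11), $x$ is also optimal for the polyhedral objective $g^x$, with the same value. Otherwise a small step from $x$ would improve $g$. Let $B^x_j$ be the sets (5) for $g^x$. All slack variables vanish at $x$, so $\mathrm{supp}(x)$ is a balanced subset of $B_0^x$.

For this proof, let $d$ be the largest number in $\{1,2,3\}$ such that some optimal $x$ has $\mathrm{supp}(x)\subseteq B^x_{d-1}$. We show that case $d$ of the theorem holds.

**Upper bound.** Fix such an $x$. Run CASCADE for $g^x$ with the true means, the sets $B_j^x$ and this value of $d$. Modify only the start of each stage: first execute RUN on $\mathrm{supp}(x)$ with quotas $\lceil nx_e/\lambda\rceil$, and then enter the inner loop with $m$ equal to the largest power of two not exceeding $\lambda^3\sqrt n$.

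The initial run has $\kappa\le C\sqrt{\lambda n}$, so Lemma 4.3 gives $\|z\|\le m$. Since $m<r_{d-1}$, any further batch uses a set $B^x_j$ with $j\le d-2$. Apart from trips, the outcomes of the initial run lie in the corresponding space $L_j$. Thus (7) and the induction in Proposition 4.4 still hold. Each stage lasts between $cn/\lambda$ and $n$ steps, because $n\ge2\lambda^7$. So the expected cumulative regret for $g^x$ is $\tilde O(T^{2^{-d}})$.

On $\mathcal G$, each initial run meets its quotas up to $\tilde O(\sqrt T)$, and there are only $\tilde O(\sqrt T)$ other steps in total. Hence $\|\bar V_{1:T}-w^x\|^2=\tilde O(1/T)$. By (11), replacing $g^x$ with $g$ adds only $\tilde O(1)$ to the expected cumulative regret.

**Lower bound.** Let $d\le2$, and suppose that some sequence of policies has expected cumulative regret at most $o(T^{2^{-d}})$. Along a subsequence, the expected frequencies $\mathbb E[N_e]/T$ converge to a feasible point $\bar x$. This point is optimal by Jensen's inequality.

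By (11), the regret for $g^{\bar x}$ is at most the regret for $g$. So (3) and Lemma 4.6 give $\mathrm{supp}(\bar x)\subseteq B^{\bar x}_d$. This contradicts the choice of $d$.

**Attained values.** The chains of lengths 1 and 2 have exponents $1/2$ and $1/4$ by Theorem 3.2. A single deterministic arm has exponent 0. Theorem 3.3, which we prove next, supplies every value in $(0,1/8]$. ∎

## 5 Instances with a Continuum of Rates

In this Section we prove Theorem 3.3. Fix $\varphi\in[\pi/3,\pi/2)$, and put
$$\tau=\cot\varphi,\qquad\alpha=2-\frac\pi{2\varphi}\in[\tfrac12,1),\qquad D_1=\mathrm{diag}(1,\tau),\qquad D_2=\mathrm{diag}(\tau,1).$$
The claimed exponent is $\beta=(1-\alpha)/4$.

The outcomes of $\mathcal M_\varphi$ lie in $\mathbb R\times\mathbb R^2\times\mathbb R$. In the table, $\varepsilon,\varepsilon'$ are fresh independent uniform signs, and the agent chooses $\sigma\in\{\pm1\}$ and $\ell\in\{1,2\}$.

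| Arm type | Number of arms | Outcome |
|---|---|---|
| idle | 1 | $(\varepsilon,\ 0,\ 0)$ |
| shuffle | 4 | $(\sigma,\ D_\ell(\varepsilon,\varepsilon')^\top,\ 0)$ |
| repair | 4 | $(0,\ \sigma\delta_\ell,\ \varepsilon)$ |

Here $\mathrm{opt}=0$ and $T\,\mathrm{Reg}(T)=\|Z_T\|_1$. The shuffles drive a planar random walk whose covariance the agent selects. The number $\alpha$ measures how well she can steer this walk back to the origin.

**Lemma 5.1.** *There are functions $u_-,u_+\ge0$ on $\mathbb R^2$ and a radius $b_0$ such that $c\|b\|^\alpha\le u_\pm(b)\le C(1+\|b\|^\alpha)$, and the following hold for $b'=b+D_\ell(\varepsilon,\varepsilon')^\top$.*

1. *For all $b$ and $\ell$, we have $\mathbb E[u_-(b')]\ge u_-(b)$.*
2. *If $\|b\|\ge b_0$ and $\ell$ indexes a coordinate of $b$ of largest absolute value, then $\mathbb E[u_+(b')]\le u_+(b)$.*

*Proof.* Write $b=(x,y)$. On the sector $|y|\le x$, define
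$$u(b)=\mathrm{Re}\,\omega^\alpha,\qquad\omega=x+\mathrm iy/\tau.$$
Extend $u$ to the plane by the symmetries of the square. On the sector we have $|\arg\omega|\le\varphi$, and $\alpha\varphi<\pi/2$. So $u$ is homogeneous of degree $\alpha$ and positive away from the origin.

The choice of $\alpha$ gives $(2-\alpha)\varphi=\pi/2$. On the sector it follows that
$$u_{xx}=\alpha(\alpha-1)|\omega|^{\alpha-2}\cos\big((2-\alpha)\arg\omega\big)\le0,\qquad u_{yy}=-\tau^{-2}u_{xx},$$
and that both derivatives vanish on the diagonal $y=x$. On that diagonal we also have
$$u_x-u_y=\alpha\,\mathrm{Re}\big[(1-\mathrm i/\tau)\,\omega^{\alpha-1}\big]=0,$$
because the bracket has argument $-(2-\alpha)\varphi$. Hence $u(x,y)$ and $u(y,x)$ agree to second order along the diagonal. The extended function is therefore $C^2$ away from the origin, with a locally Lipschitz Hessian.

Let $\mathcal L_\ell f=\frac12\mathrm{tr}(D_\ell^2\nabla^2f)$. On the sector,
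$$\mathcal L_1u=0,\qquad\mathcal L_2u=\tfrac12(\tau^2-\tau^{-2})u_{xx}\ge0.$$
By symmetry, $\mathcal L_\ell u\ge0$ away from the origin, with equality for the choice of $\ell$ in item 2.

Taylor's formula and homogeneity give, for $f_\pm=u\pm\sqrt u$ and large $\|b\|$,
$$\mathbb E[f_\pm(b')]-f_\pm(b)=\Big(1\pm\frac1{2\sqrt u}\Big)\mathcal L_\ell u\ \mp\ \frac{\|D_\ell\nabla u\|^2}{8u^{3/2}}+O(\|b\|^{\alpha-3}).$$
By Euler's identity $b^\top\nabla u=\alpha u$, the middle term has size at least $c\|b\|^{\alpha/2-2}$. It therefore dominates the remainder once $\|b\|\ge b_0$, for a suitable $b_0$ beyond which also $u\ge1$.

Take $u_+=f_+$. Take $u_-=\max\{f_-,C_0\}$, where $C_0>0$ is an upper bound for $f_-$ on $\|b\|\le b_0$. ∎

**Upper bound.** The policy runs in stages. A stage that starts with $n\ge3$ steps left uses only its own outcomes. Let $b$ be its running sum of shuffle noise, and put $\varrho=\sqrt n/\log n$.

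1. Pull the idle arm $\lceil n/2\rceil$ times, and let $a$ be the sum of its noise.
2. Shuffle $|a|$ times with $\sigma=-\mathrm{sign}(a)$ and $\ell=1$.
3. Shuffle with alternating $\sigma$, choosing $\ell$ as in item 2 of Lemma 5.1, until $\|b\|\le\log n$ or $\|b\|\ge\varrho$.
4. Use at most $\|b\|_1$ repairs to bring both planar coordinates into $[-1,1]$.

This policy does not use $\varphi$. The final stages, in which $n$ is below a constant, cost $O(1)$ in total. We may therefore take $n$ large.

First ignore the horizon. After step 2 we have $\mathbb E\|b\|^2\le2\mathbb E|a|\le2\sqrt n$, so $\mathbb E[u_+(b)]\le Cn^{\alpha/4}$. During step 3, $u_+(b)$ is a nonnegative supermartingale. Hence $\mathbb E\|b\|^\alpha\le Cn^{\alpha/4}$ at the end of that step.

On the event $\|b\|\ge\varrho$ we have $\|b\|^{1/2}\le\varrho^{1/2-\alpha}\|b\|^\alpha$. The expected $\ell_1$ norm of the stage's total outcome is therefore at most
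$$3+\mathbb E\|b\|_1^{1/2}\le C\sqrt{\log n}+C\varrho^{1/2-\alpha}n^{\alpha/4}\le Cn^\beta\sqrt{\log n}.\tag{12}$$

It remains to account for the horizon. Each shuffle increases $\|b\|^2$ by at least 1 in conditional mean. So the expected remaining length of step 3 is always at most $(\varrho+2)^2$. Iterating Markov's inequality shows that step 3 lasts more than $n/4$ steps with probability at most $e^{-c\log^2n}$. With the same failure probability, $|a|\le\sqrt n\log n$, and then steps 2 and 4 take $O(\sqrt n\log n)$ steps.

Cutting a stage off at the horizon thus adds only $O(1)$ to (12). Each stage at least halves $n$, so summing (12) gives $\mathbb E\|Z_T\|_1\le CT^\beta\sqrt{\log T}$.

**Lower bound.** Fix any policy, and put $R=\mathbb E\|Z_T\|_1$. Since $\beta\le1/8$, we may assume $R\le T^{1/8}$. Let $n_1,n_2,n_3$ count the idle, shuffle and repair pulls. Let $a_t$ and $b_t$ be the sums of idle noise and shuffle noise up to time $t$. Then
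$$|a_T|\le\|Z_T\|_1+n_2,\qquad\|b_T\|\le\|Z_T\|_1+n_3.\tag{13}$$

*Repairs are costly.* Applying (9) to the last coordinate gives $\Pr[n_3\ge\mu^2]\le3R/\mu$. Hence $n_3=o_P(T)$, and integration gives $\mathbb E\sqrt{n_3}\le1+3R\log T$. By (13),
$$\mathbb E\|b_T\|^{1/2}\le C(1+R)\log T.\tag{14}$$

*Many shuffles are needed.* There is a constant $\gamma>0$ such that $\Pr[n_2\ge\gamma\sqrt T]\ge\gamma$ for all large $T$ and all such policies. Otherwise, some sequence of them would have $n_2=o_P(\sqrt T)$. Then (13) would give $a_T=o_P(\sqrt T)$, and (10) would give $\mathbb E[n_1]=\mathbb E[a_T^2]=o(T)$. This contradicts $n_1+n_2+n_3=T$.

*The walk cannot reliably be brought back.* Put $\varrho=\gamma T^{1/4}/4$. The expected number of shuffles before $\|b_t\|$ reaches $\varrho$ is at most $(\varrho+2)^2$. By Markov's inequality and the preceding paragraph, $\|b_t\|$ reaches $\varrho$ by time $T$ with probability at least $\gamma/2$.

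By Lemma 5.1, $u_-(b_t)$ is a nonnegative submartingale. Optional stopping gives $\mathbb E[u_-(b_T)]\ge c\varrho^\alpha$, and hence
$$\mathbb E\|b_T\|^\alpha\ge cT^{\alpha/4}.$$
By Azuma's inequality, the event $\|b_T\|>\sqrt T\log T$ contributes $o(1)$ to this expectation. Since $1/2\le\alpha<1$, we obtain
$$\mathbb E\|b_T\|^{1/2}\ge c\,T^{\alpha/4}\big(\sqrt T\log T\big)^{1/2-\alpha}\ge c\,T^\beta\log^{-1/2}T.$$
Comparing this with (14) gives $R\ge cT^\beta\log^{-3/2}T$, which proves Theorem 3.3. ∎

## A Proof of Claim 3.4

Let $g(w)=w_1-|w_2|$. Arm 1 returns $(0,0)$, and arm 2 returns two independent uniform signs. Arm 1 is optimal and its vector $Y$ is zero, so it lies in every $B_j$. Thus the depth is infinite.

The expected cumulative regret equals $\mathbb E|Z_{T,2}|$. Suppose it is at most $T^a$, and put $n=\lceil36T^{2a}\rceil$. By (9), arm 2 is pulled fewer than $n$ times with probability at least $1/2$.

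Now give the first sign of arm 2 the mean $\mu=1/(3\sqrt n)$. The event above depends only on the learner's randomness and the first $n$ samples of arm 2. By Pinsker's inequality, its probability changes by at most $\sqrt{n\mu^2/2}<1/4$. In the new instance $\mathrm{opt}=\mu$, and each pull of arm 1 loses $\mu$ in the mean of the first coordinate. The expected cumulative regret is therefore at least $\mu(T-n)/4\ge cT^{1-a}$. ∎
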